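# Sharp mean field error bounds for discrete-time control on networks with smooth kernel interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mean field model replaces the random neighborhood of an agent by its expectation. In optimal control this step is delicate, because a controller that observes all agents can correlate them. We bound the resulting error for finite-horizon problems with $M$ heterogeneous agents, independent noise and independent initial states, on any network with absolute row and column sums at most one. Dynamics and costs are assumed Lipschitz in the state of an agent and in a kernel mean embedding of its neighbors. No convexity, symmetry or regularity of the controller is required.

Suppose the kernel satisfies a Hilbert–Schmidt condition, as finite-rank kernels and Gaussian kernels on bounded Euclidean sets do. Then the optimal centralized, decentralized and mean field costs differ by $O(\eta)$, where $\eta$ is the mean Euclidean norm of the rows of the network matrix plus that of its columns. This order is attained on every network without self-loops. On $D$-regular graphs it is $D^{-1/2}$, whatever the dimension of the state space. If the kernel is only the covariance of a bounded Gaussian process, the bound holds with the normalized Frobenius norm and an additional logarithm. We apply these results to closed-loop trajectories and to relaxed dynamic programming.

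## I. Introduction

In a large multiagent system, each agent typically reacts to an average over its neighbors. Mean field models replace this average by its expectation, which the law of large numbers justifies as long as the agents act independently. An optimal controller need not respect this independence. It observes the whole network, chooses among exponentially many joint inputs, and may depend discontinuously on the state. To be used for control, a mean field model therefore has to be accurate under all policies at once.

Fiedler, Herty and Trimpe [1] brought kernel mean embeddings (KMEs) to this subject. They showed that deterministic, permutation symmetric transition functions with a common input have a subsequential mean field limit if they are uniformly Lipschitz in the KME. They also passed the relaxed dynamic programming inequality to the limit for Lipschitz feedback maps. Their results give no error bound at a finite population size. We show that Lipschitz continuity in the KME, imposed agent by agent, leads to the exact order of this error.

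For symmetric populations, discrete-time limit theorems for optimal control can be found in [2], [3], and labeled agents are treated in [4]. The rates in [3] are expressed through the Wasserstein error of empirical measures and deteriorate with the dimension. In continuous time, [5] obtains the rate $M^{-1/2}$ for data that are Lipschitz and semiconcave in a negative Sobolev norm. On sparse networks, mean field approximations of uncontrolled systems are established in [6], [7].

The closest result for controlled networks is due to Jackson and Lacker [8]. For diffusions with uncoupled dynamics and smooth convex costs, they bound the gap between centralized and decentralized control, obtaining the order $1/D$ on $D$-regular graphs. They can relax convexity under smallness conditions, and they name coupled dynamics and costs that couple the inputs as further challenges. Our discrete-time setting allows all three features.

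Our first main contribution (Theorem 3.2) concerns $M$ agents coupled through a matrix $W$ with absolute row and column sums at most one. Put
$$
\eta=\frac1M\sum_{i=1}^M\Big(\sum_{j=1}^M W_{ij}^2\Big)^{1/2}+\frac1M\sum_{j=1}^M\Big(\sum_{i=1}^M W_{ij}^2\Big)^{1/2}. \tag{1}
$$
For Lipschitz data, independent noise and initial states, and a kernel satisfying a Hilbert–Schmidt condition, the optimal centralized, decentralized and mean field costs obey
$$
\bar V_N-C\eta\le V_N\le V_N^{\rm dec}\le \bar V_N+C\eta .
$$
Here $C$ depends only on the horizon $N$, the Lipschitz constants and the kernel. Our second main contribution (Theorem 3.9) is that the order $\eta$ is attained on each individual network with zero diagonal. For such networks, decentralized control is thus asymptotically optimal throughout this class of systems if and only if $\eta\to0$. Section IV contains applications, including a version of relaxed dynamic programming that leads from the mean field model back to the finite system.

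The proof uses several known ideas. We decouple the agents by prices, as in Lagrangian relaxation [9], and compare costs path by path, as in martingale duality [10], [11]. The minimax step resembles the proof of the dense model theorem [12]. Gaussian widths were used to measure mean field behavior of Gibbs measures in [13], and our estimate of them is a vector contraction argument, cf. [14]. The new step is an exact minimax formula for the nonconvex mean field problem, whose test functions form a class of width $O(\eta)$.

## II. Preliminaries

*Sets and measures.* The state space $(X,d)$ is a Polish metric space, the input space $U$ is standard Borel, and $Z=X\times U$. We write $\mathcal P(\cdot)$ for the probability measures on a space. For $x\in X^M$, let $\delta_x=(\delta_{x_1},\dots,\delta_{x_M})$ and $\hat\mu[x]=\frac1M\sum_i\delta_{x_i}$. For $\rho\in\mathcal P(X)^M$, the notation $x\sim\rho$ means that the $x_i$ are independent with laws $\rho_i$. For $\nu\in\mathcal P(Z)^M$, the tuple of state marginals is $\nu^X$. Tuples of functions and measures are paired by
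$$
\langle\varphi,\rho\rangle=\frac1M\sum_i\int\varphi_i\,d\rho_i .
$$

*KMEs.* Let $k$ be a measurable kernel on $Z$ with separable reproducing kernel Hilbert space $H$, cf. [15, Chp. 4]. Let $B$ be the closed unit ball of $H$ and $k_z=k(\cdot,z)$. We assume throughout that
$$
\|k_z\|_k\le1,\qquad \|k_{(x,u)}-k_{(x',u)}\|_k\le d(x,x'). \tag{2}
$$
Every $h\in B$ is then bounded by one and $1$-Lipschitz in $x$. The KME of $\nu\in\mathcal P(Z)$ is $\Pi_k(\nu)=\int k_z\,d\nu\in B$, and $\int h\,d\nu=\langle h,\Pi_k(\nu)\rangle_k$. For $s,v\in H^M$ we set
$$
|v|_1=\frac1M\sum_i\|v_i\|_k,\qquad |v|_2^2=\frac1M\sum_i\|v_i\|_k^2,\qquad (s,v)=\frac1M\sum_i\langle s_i,v_i\rangle_k,
$$
so that $|v|_1=\max_{s\in B^M}(s,v)$.

*Conditions on the kernel.* We use one of the following.

- **(K1)** There is a Hilbert–Schmidt operator $S$ from $H$ to a Hilbert space with $\|h\|_\infty\le\|Sh\|$ for all $h\in H$. We put $A_k=\|S\|_{\rm HS}$.
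- **(K2)** $\sigma_k^2:=\sup\mathbb E\|\gamma\|_\infty^2<\infty$, where $\gamma$ ranges over the standard Gaussian vectors of finite-dimensional subspaces of $H$.

Condition (K1) implies (K2) with $\sigma_k\le A_k$. It holds with $S=\mathrm{id}$ if $H$ is finite-dimensional, in particular if $Z$ is finite. For bounded $Z\subset\mathbb R^q$, it holds for Gaussian kernels and for Matérn kernels of Sobolev order $r>q$. Indeed, for $q/2<r'<r-q/2$, the embedding $H^r\to H^{r'}$ on a cube is Hilbert–Schmidt, and $H^{r'}$ embeds into the bounded functions.

Condition (K2) says that the centered Gaussian process with covariance $k$ is bounded. By Dudley's theorem, it holds whenever $Z\subset\mathbb R^q$ is bounded and $z\mapsto k_z$ is Hölder continuous.

*Networks.* A network is a nonzero matrix $W\in\mathbb R^{M\times M}$ whose absolute row and column sums are at most one. It acts on $H^M$ by $(Wv)_i=\sum_jW_{ij}v_j$. Both $W$ and $W^\top$ map $B^M$ into itself and are nonexpansive for $|\cdot|_1$. We write $\|W_{i\cdot}\|$ and $\|W_{\cdot j}\|$ for the Euclidean norms of rows and columns. Besides (1), we use
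$$
\eta_F=\Big(\frac1M\sum_{i,j}W_{ij}^2\Big)^{1/2},\qquad \eta\le2\eta_F\le2 .
$$
For the normalized adjacency matrix of a $D$-regular graph, $\eta=2\eta_F=2/\sqrt D$.

The *field* generated by $\nu\in\mathcal P(Z)^M$ is $e[\nu]\in B^M$, given by
$$
e[\nu]_i=\sum_jW_{ij}\Pi_k(\nu_j).
$$
The set of all such fields is denoted by $\mathcal E$. If $z\sim\nu$, independence gives $\mathbb E\|e[\delta_z]_i-e[\nu]_i\|_k^2\le\|W_{i\cdot}\|^2$, and hence
$$
\mathbb E\,|e[\delta_z]-e[\nu]|_1\le\eta. \tag{3}
$$

*Gaussian processes.* For finite $T\subset\mathbb R^M$, let $\mathrm{Rad}(T)=\frac1M\mathbb E\max_{a\in T}\sum_j\xi_ja_j$, where the $\xi_j$ are independent uniform signs. We need three classical facts [16], [17]. In them, $\gamma$ is a standard Gaussian vector and $C$ is a universal constant.

- **(G1)** $\mathrm{Rad}(T)\le\sqrt{\pi/2}\,\frac1M\mathbb E\max_{a\in T}\langle\gamma,a\rangle$. If two finite centered Gaussian families satisfy $\mathbb E(Y_\theta-Y_{\theta'})^2\le\mathbb E(Y'_\theta-Y'_{\theta'})^2$ for all $\theta,\theta'$, then $\mathbb E\max Y_\theta\le\mathbb E\max Y'_\theta$ (Sudakov–Fernique).
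- **(G2)** A bounded set $T\subset\mathbb R^q$ is covered by at most $\exp(C(\mathbb E\sup_{a\in T}\langle\gamma,a\rangle)^2/t^2)$ sets of Euclidean diameter at most $t$ (Sudakov). For any seminorm $\|\cdot\|_*$, the Euclidean unit ball is covered by at most $\exp(C(\mathbb E\|\gamma\|_*)^2/t^2)$ sets of $\|\cdot\|_*$-diameter at most $t$ (dual Sudakov).
- **(G3)** Give $\mathbb R^M$ the norm $(\frac1M\sum_ja_j^2)^{1/2}$. If $T$ has diameter at most $\Delta$ and is covered by $n(t)$ sets of diameter at most $t$, then for $0<\epsilon\le\Delta$,
$$
\mathrm{Rad}(T)\le C\Big(\epsilon+\int_\epsilon^\Delta\sqrt{\log n(t)/M}\,dt\Big).
$$
This is Dudley's bound with the chaining stopped at scale $\epsilon$.

Estimate (3) is the usual route to a mean field approximation. It is unavailable under centralized control, where the agents are dependent. Only the new noise in each step is independent, and the next section reduces the problem to this noise.

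## III. Mean Field Error Bounds under Arbitrary Policies

### A. Setup

Agent $i$ has state $x_i(n)$ and input $u_i(n)$, and we write $z_i(n)=(x_i(n),u_i(n))$. The system is
$$
x_i(n+1)=f_i\big(z_i(n),\hat e_i(n),w_i(n)\big),\qquad \hat e(n)=e[\delta_{z(n)}], \tag{4}
$$
with measurable $f_i:Z\times B\times[0,1]\to X$. The initial state is $x(0)\sim\rho$, which includes deterministic initial states. The $w_i(n)$ are uniform on $[0,1]$, independent of each other and of $x(0)$.

Fix a horizon $N$, and underline sequences indexed by $n=0,\dots,N-1$. We are given bounded measurable stage costs $\ell_i:Z\times B\to\mathbb R$ and a cost $G:(B^M)^N\to\mathbb R$ of the whole field sequence. For $\nu\in\mathcal P(Z)^M$ and for sequences $\underline\nu$ of such tuples, define
$$
\ell(\nu)=\frac1M\sum_i\int\ell_i(z,e[\nu]_i)\,d\nu_i(z),\qquad
J_N(\underline\nu)=\sum_{n=0}^{N-1}\ell(\nu(n))+G\big((e[\nu(n)])_n\big).
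$$

**Assumption 3.1.** There is $L\ge0$ such that for all $i$, all $x,x'\in X$, $u\in U$ and $h,h'\in B$,
$$
\int_0^1d\big(f_i(x,u,h,w),f_i(x',u,h',w)\big)\,dw\le L\big(d(x,x')+\|h-h'\|_k\big),
$$
$$
|\ell_i(x,u,h)-\ell_i(x',u,h')|\le d(x,x')+\|h-h'\|_k .
$$
Furthermore, $|G(\underline e)-G(\underline e')|\le\sum_n|e(n)-e'(n)|_1$.

Other Lipschitz constants of the costs are covered by scaling. No continuity in $u$ is required of $f_i$ or $\ell_i$.

A *policy* specifies each $u(n)$ as a measurable function of $x(0),w(0),\dots,w(n-1)$. This includes every measurable feedback of present and past states. A policy is *decentralized* if $u_i(n)$ depends only on $x_i(0),w_i(0),\dots,w_i(n-1)$. Let $V_N(\rho)$ and $V_N^{\rm dec}(\rho)$ be the infima of
$$
\mathbb E\,J_N(\delta_{z(0)},\dots,\delta_{z(N-1)})
$$
over these two classes. In a *randomized* decentralized policy, each agent also has an independent private seed. This does not lower the infimum, since the seeds can be fixed at favorable values.

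The mean field model is deterministic. Let $F(\nu)_i$ be the law of $f_i(z,e[\nu]_i,w)$, where $z$ has law $\nu_i$ and $w$ is uniform and independent of $z$. A *mean field trajectory* from $\rho$ is a sequence $\underline\nu$ with
$$
\nu(0)^X=\rho,\qquad \nu(n+1)^X=F(\nu(n)).
$$
The infimum of $J_N$ over these trajectories is denoted by $\bar V_N(\rho)$.

Mean field trajectories have a probabilistic description. The *averaged system* is (4) with $\hat e(n)$ replaced at each step by its expectation. Under a randomized decentralized policy, the laws of its variables $z_i(n)$ form a mean field trajectory, because $w_i(n)$ is independent of $z_i(n)$. Every mean field trajectory arises in this way: draw $u_i(n)$ from the conditional law of the input under $\nu_i(n)$, given the state.

### B. Upper bound

Put $\Gamma=\sum_{m=0}^{N-1}(2L)^m\ge1$. With a sufficiently large universal constant $C_0$, define
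$$
R=\begin{cases}
11\,\Gamma^2N^{3/2}A_k\,\eta&\text{under (K1)},\\[2pt]
C_0\,\Gamma^2N^{3/2}(1+\sigma_k)\,\eta_F\log(2/\eta_F)&\text{under (K2)}.
\end{cases}
$$

**Theorem 3.2.** Let Assumption 3.1 and one of (K1), (K2) hold. Then for every network $W$ and every $\rho\in\mathcal P(X)^M$,
$$
\bar V_N(\rho)-NR\;\le\;V_N(\rho)\;\le\;V_N^{\rm dec}(\rho)\;\le\;\bar V_N(\rho)+2\Gamma N\eta .
$$

**Remark 3.3.** The number of agents and the network enter only through $\eta$ and $\eta_F$. The state and input spaces enter only through $A_k$ or $\sigma_k$.

We prepare the proof in four steps, using the constants
$$
\Lambda=2\Gamma,\qquad K=3\Gamma^2 .
$$

The first step replaces the coupling by a penalty. Fix $\underline e\in(B^M)^N$ and a randomized decentralized policy. The *frozen system* is
$$
y_i(0)=x_i(0),\qquad y_i(n+1)=f_i\big(\zeta_i(n),e_i(n),w_i(n)\big),\qquad \zeta_i(n)=(y_i(n),u_i(n)).
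$$
Its agents are independent. Define
$$
c=\sum_n\frac1M\sum_i\mathbb E\,\ell_i(\zeta_i(n),e_i(n)),\qquad b_i(n)=\mathbb E\,k_{\zeta_i(n)},
$$
$$
P=c+G(\underline e)+\Lambda\sum_n|Wb(n)-e(n)|_1 . \tag{5}
$$

**Lemma 3.4.** We have $\bar V_N(\rho)\le P$ and $V_N^{\rm dec}(\rho)\le P+\Lambda N\eta$.

*Proof.* Run (4) with the same initial states, noise and inputs as the frozen system. Put
$$
\Delta(n)=\frac1M\sum_i\mathbb E\,d(x_i(n),y_i(n)),\qquad \epsilon(n)=\mathbb E|\hat e(n)-e(n)|_1,\qquad r(n)=|Wb(n)-e(n)|_1+\eta .
$$
We split
$$
\hat e(n)-e(n)=\big(e[\delta_{z(n)}]-e[\delta_{\zeta(n)}]\big)+\big(e[\delta_{\zeta(n)}]-Wb(n)\big)+\big(Wb(n)-e(n)\big).
$$
By (2) and (3), this gives $\epsilon(n)\le\Delta(n)+r(n)$. Since $w(n)$ is independent of the states and inputs at time $n$, Assumption 3.1 yields
$$
\Delta(n+1)\le L(\Delta(n)+\epsilon(n))\le2L\Delta(n)+Lr(n).
$$
As $\Delta(0)=0$, it follows that $\sum_n\Delta(n)\le\frac{\Gamma-1}2\sum_nr(n)$. The expected cost of (4) therefore exceeds $c+G(\underline e)$ by at most
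$$
\sum_n\big(\Delta(n)+2\epsilon(n)\big)\le\Big(\frac{3(\Gamma-1)}2+2\Big)\sum_nr(n)\le\Lambda\sum_nr(n).
$$
This proves the second claim.

For the first, run the averaged system in place of (4). Its field differs from $Wb(n)$ by at most $\Delta(n)$ in $|\cdot|_1$, so the same estimates hold without the term $\eta$ in $r(n)$. ∎

The second step introduces prices. Let $\Theta=\mathcal E^N\times(B^M)^N$. For $\theta=(\underline e,\underline s)\in\Theta$, put $p(n)=W^\top s(n)\in B^M$. Each $p_j(n)$ is a function on $Z$. Define single-agent value functions by $\varphi^\theta_{j,N}=0$ and
$$
\varphi^\theta_{j,n}(x)=\inf_{u\in U}\Big\{\ell_j(x,u,e_j(n))+\Lambda\,p_j(n)(x,u)+\int_0^1\varphi^\theta_{j,n+1}\big(f_j(x,u,e_j(n),w)\big)\,dw\Big\}. \tag{6}
$$
Write $\varphi_n^\theta=(\varphi^\theta_{j,n})_j$ and
$$
\mathcal L(\rho;\underline e,\underline s)=\langle\varphi_0^\theta,\rho\rangle+G(\underline e)-\Lambda\sum_n(s(n),e(n)).
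$$

**Lemma 3.5.** The following statements hold.

1. The expression in braces in (6), and hence $\varphi^\theta_{j,n}$, is bounded and $K$-Lipschitz in $x$.
2. For all $\theta,\theta'\in\Theta$,
$$
\|\varphi^\theta_{j,n}-\varphi^{\theta'}_{j,n}\|_\infty\le K\sum_{m=0}^{N-1}\Big(\|e_j(m)-e'_j(m)\|_k+\|p_j(m)-p'_j(m)\|_\infty\Big). \tag{7}
$$
3. Let $\underline\nu$ be any sequence in $\mathcal P(Z)^M$. Put $e(n)=e[\nu(n)]$, $\rho(0)=\rho$ and $\rho(n+1)=F(\nu(n))$. Then for every $\underline s$, with $\theta=(\underline e,\underline s)$,
$$
\mathcal L(\rho;\underline e,\underline s)\le J_N(\underline\nu)+\sum_{n=0}^{N-1}\big\langle\varphi_n^\theta,\rho(n)-\nu(n)^X\big\rangle. \tag{8}
$$

*Proof.* Let $\lambda_N=0$ and $\lambda_n=1+\Lambda+L\lambda_{n+1}$. By backward induction, the expression in braces is bounded and $\lambda_n$-Lipschitz in $x$. Since $\lambda_n\le(1+\Lambda)\Gamma\le K$, we obtain 1).

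The same expression is $(1+L\lambda_{n+1})$-Lipschitz in $e_j(n)$. With respect to the supremum norm, it is $\Lambda$-Lipschitz in $p_j(n)$ and $1$-Lipschitz in $\varphi_{j,n+1}$. The first two constants are at most $K$, so another backward induction gives 2).

For 3), note that $\langle p(n),\nu(n)\rangle=(s(n),e[\nu(n)])=(s(n),e(n))$. Bound the infimum in (6) by the value at $u$, integrate against $\nu_j(n)$, and average over $j$. This gives
$$
\langle\varphi_n^\theta,\nu(n)^X\rangle\le\ell(\nu(n))+\Lambda(s(n),e(n))+\langle\varphi^\theta_{n+1},\rho(n+1)\rangle .
$$
Summing over $n$ yields (8). ∎

The third step is an exact formula for $\bar V_N$. The nonconvexity of the problem is confined to its outer infimum.

**Proposition 3.6.** For every $\rho\in\mathcal P(X)^M$,
$$
\bar V_N(\rho)=\inf_{\underline e\in\mathcal E^N}\ \sup_{\underline s\in(B^M)^N}\mathcal L(\rho;\underline e,\underline s). \tag{9}
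$$
Moreover, $V_N^{\rm dec}(\rho)\le\bar V_N(\rho)+\Lambda N\eta$.

*Proof.* Along a mean field trajectory, the last sum in (8) vanishes. This proves "$\ge$" in (9).

For the converse, fix $\underline e$. Let $\mathcal K$ be the set of pairs $(c,\underline b)$ produced in the frozen system by randomized decentralized policies. This set is convex. Indeed, given two policies, each agent can choose between them by a private coin toss, and its contribution to $(c,\underline b)$ depends only on its own choice. Consider
$$
\Psi(c,\underline b;\underline s)=c+G(\underline e)+\Lambda\sum_n\big(s(n),Wb(n)-e(n)\big).
$$
Its maximum over $\underline s$ is the quantity $P$ in (5). The function $\Psi$ is affine and continuous in $(c,\underline b)$. It is affine and weakly continuous in $\underline s$, which ranges over a weakly compact convex set. Sion's minimax theorem [18] therefore gives
$$
\inf_{\mathcal K}P=\sup_{\underline s}\inf_{\mathcal K}\Psi .
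$$

Now fix $\underline s$. Since $(s(n),Wb(n))=\frac1M\sum_j\mathbb E\,p_j(n)(\zeta_j(n))$, minimizing $\Psi$ amounts to solving the $M$ separate problems (6). These have Borel selectors that are optimal up to any prescribed error. To construct them, partition $X$ into countably many Borel sets of small diameter, use a near-minimizer at one point of each set, and apply Lemma 3.5.1).

Evaluating the selectors at $y_j(n)$ defines a decentralized policy. Hence $\inf_{\mathcal K}\Psi\le\mathcal L(\rho;\underline e,\underline s)$, and so
$$
\inf_{\mathcal K}P\le\sup_{\underline s}\mathcal L(\rho;\underline e,\underline s).
$$
Both remaining claims follow from Lemma 3.4 by taking the infimum over $\underline e$. ∎

The last step is a law of large numbers that holds uniformly over all fields and prices.

**Lemma 3.7.** For every $n$, every $\rho\in\mathcal P(X)^M$, $x\sim\rho$, and either choice of sign,
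$$
\mathbb E\sup_{\theta\in\Theta}\pm\langle\varphi_n^\theta,\rho-\delta_x\rangle\le R .
$$

*Proof.* By (7) and separability of $H$, the supremum can be taken over a fixed countable set. By monotone convergence, it suffices to treat a finite set $\Theta_0\subset\Theta$. Let $H_0\subset H$ be a finite-dimensional subspace containing all $e_i(m)$ and $s_i(m)$ that occur in $\Theta_0$.

Introduce an independent copy of $x$ and exchange its components with those of $x$ at random. This symmetrization bounds the expectation by $2\,\mathbb E\,\mathrm{Rad}(T_x)$, where
$$
T_x=\big\{(\varphi^\theta_{j,n}(x_j))_j:\theta\in\Theta_0\big\}\subset\mathbb R^M .
$$
We show that $2\,\mathrm{Rad}(T_x)\le R$ for each fixed $x$.

Let $\gamma=(\gamma_1,\dots,\gamma_M)$ consist of independent standard Gaussian vectors in $H_0$. Then $(W^\top\gamma)_j$ has the law of $\|W_{\cdot j}\|\gamma_1$. Consequently,
$$
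\mathbb E\sup_\nu\sum_i\langle\gamma_i,e[\nu]_i\rangle_k=\mathbb E\sup_\nu\sum_j\int(W^\top\gamma)_j\,d\nu_j\le\sigma_k\sum_j\|W_{\cdot j}\|. \tag{10}
$$

*Case (K1).* Let $\gamma'_1,\dots,\gamma'_M$ be independent standard Gaussian vectors in $SH_0$. Since $\mathbb E\|S^*\gamma_1'\|_k^2\le A_k^2$,
$$
\mathbb E\sup_{s\in B^M}\sum_j\langle\gamma'_j,S(W^\top s)_j\rangle=\sum_i\mathbb E\Big\|S^*\sum_jW_{ij}\gamma'_j\Big\|_k\le A_k\sum_i\|W_{i\cdot}\|. \tag{11}
$$
By (7), (K1) and the Cauchy–Schwarz inequality,
$$
\sum_j\big|\varphi^\theta_{j,n}(x_j)-\varphi^{\theta'}_{j,n}(x_j)\big|^2\le2NK^2\sum_{j,m}\Big(\|e_j(m)-e'_j(m)\|_k^2+\|Sp_j(m)-Sp'_j(m)\|^2\Big).
$$
The right side equals $\mathbb E(Y_\theta-Y_{\theta'})^2$ for
$$
Y_\theta=K\sqrt{2N}\sum_{j,m}\Big(\langle\gamma_j(m),e_j(m)\rangle_k+\langle\gamma'_j(m),Sp_j(m)\rangle\Big),
$$
where the $\gamma(m)$ and $\gamma'(m)$ are mutually independent copies of $\gamma$ and $\gamma'$. By (10), (11) and $\sigma_k\le A_k$,
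$$
\mathbb E\max_{\Theta_0}Y_\theta\le K\sqrt{2N}\cdot NA_kM\eta .
$$
Now (G1) gives $2\,\mathrm{Rad}(T_x)\le2\sqrt\pi\,KN^{3/2}A_k\eta$. This is at most $R$, because $6\sqrt\pi<11$.

*Case (K2).* Here $C$ denotes universal constants. Fix $m$. By (10) and Sudakov's inequality, the fields $e(m)$ occurring in $\Theta_0$ are covered by at most
$$
\exp(CM\sigma_k^2\eta_F^2/t^2) \tag{12}
$$
sets of $|\cdot|_2$-diameter at most $t$.

On $H_0^M$, consider the seminorm
$$
\|s\|_*=\Big(\frac1M\sum_j\|(W^\top s)_j\|_\infty^2\Big)^{1/2}.
$$
It satisfies $\mathbb E\|\gamma\|_*\le\sigma_k\eta_F$, and every $s(m)$ lies in the Euclidean ball of radius $\sqrt M$. By the dual Sudakov inequality, (12) also bounds the number of sets of $\|\cdot\|_*$-diameter at most $t$ needed to cover the $s(m)$.

By (7), the normalized Euclidean distance between two points of $T_x$ is at most
$$
K\sum_m\big(|e(m)-e'(m)|_2+\|s(m)-s'(m)\|_*\big)\le4NK .
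$$
Covering each of the $2N$ components at scale $t/(2NK)$ gives $\log n(t)\le CMN^3K^2\sigma_k^2\eta_F^2/t^2$. Applying (G3) with $\Delta=4NK$ and $\epsilon=4NK\eta_F$, we obtain
$$
\mathrm{Rad}(T_x)\le CNK\eta_F+CN^{3/2}K\sigma_k\eta_F\log(1/\eta_F).
$$
This is at most $R/2$ if $C_0$ is large enough. ∎

*Proof (of Theorem 3.2).* The middle inequality holds by definition, and the last one is part of Proposition 3.6.

For the first, take any policy. Put $\hat\rho(0)=\rho$ and $\hat\rho(n+1)=F(\delta_{z(n)})$. For each realization, apply (8) to $\nu(n)=\delta_{z(n)}$. The realized field sequence belongs to $\mathcal E^N$, so (9) gives
$$
\bar V_N(\rho)\le J_N(\delta_{z(0)},\dots,\delta_{z(N-1)})+\sum_{n=0}^{N-1}\sup_{\theta\in\Theta}\big\langle\varphi_n^\theta,\hat\rho(n)-\delta_{x(n)}\big\rangle .
$$
The realized fields depend on the noise at all times, but they have been absorbed into a supremum over the deterministic set $\Theta$.

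We have $x(0)\sim\hat\rho(0)$. For $n\ge1$, conditionally on $z(n-1)$, we have $x(n)\sim\hat\rho(n)$. By Lemma 3.7, each supremum therefore has expectation at most $R$. Taking expectations and then the infimum over policies completes the proof. ∎

**Remark 3.8.** If $d$ is the discrete metric and $|\ell_i|\le1$, the cost $\bar V_N(\rho)+O(\eta)$ is also achieved by policies of the form $u_i(n)=\kappa_{i,n}(x_i(n))$. To see this, take a nearly optimal mean field trajectory. Use its conditional input laws as state feedback in both (4) and the averaged system, with the same seeds. The inputs of an agent agree whenever its states do. With $\Delta$ and $\epsilon$ measuring the differences between these two systems as in Lemma 3.4,
$$
\epsilon(n)\le2\Delta(n)+\eta,\qquad \Delta(n+1)\le\Delta(n)+L\epsilon(n).
$$
The costs thus differ by at most $2\sum_n(\Delta(n)+\epsilon(n))=O(\eta)$. Finally, fix the seeds.

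### C. Lower bounds

A single system shows that both terms in (1) are needed, on every network.

**Theorem 3.9.** There are finite sets $X$ and $U$, a kernel satisfying (K1) with $A_k=\sqrt2$, and identical agents satisfying Assumption 3.1 with $L=0$ and $G=0$, with the following property. For uniform initial laws, every $N$ and every network,
$$
\bar V_N(\rho)-V_N(\rho)\ge N\eta/3 .
$$
If $W$ has zero diagonal, then also $V_N^{\rm dec}(\rho)-V_N(\rho)\ge N\eta/3$.

*Proof.* Let $X=\{\pm1\}$ with $d(x,x')=|x-x'|$, and write the inputs as $u=(a,b)\in\{\pm1\}^2$. In each step, the new state is an independent uniform sign. Take the kernel with feature map $(x,a,b)\mapsto(x,a)/\sqrt2$, so that $H\cong\mathbb R^2$, and let
$$
\ell_i(x,a,b,h)=-(b\,h_1+x\,h_2)/\sqrt2 .
$$
Then (2) and Assumption 3.1 hold, and (K1) holds with $S=\mathrm{id}$. Moreover,
$$
\ell(\delta_z)=-\frac1{2M}\Big(\sum_ib_i(Wx)_i+\sum_ja_j(W^\top x)_j\Big).
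$$
A centralized controller chooses $b_i$ and $a_j$ as the signs of $(Wx)_i$ and $(W^\top x)_j$. Khintchine's inequality $\mathbb E|\sum_jc_j\xi_j|\ge(\sum_jc_j^2/2)^{1/2}$ [19] then gives $V_N(\rho)\le-N\eta/(2\sqrt2)$.

Along every mean field trajectory, all states have mean zero, so $\bar V_N(\rho)=0$. Under a decentralized policy, $u_i(n)$ is independent of $x_j(n)$ for $j\ne i$. Hence $V_N^{\rm dec}(\rho)=0$ if the diagonal of $W$ vanishes. ∎

Estimate (3) holds for all bounded kernels. In contrast, Theorem 3.2 needs a condition on the kernel, even on the complete graph and even if $\Pi_k(\mathcal P(Z))$ is compact, as assumed in [1].

**Proposition 3.10.** Let $1\ge a_1\ge a_2\ge\dots>0$ tend to zero. Let $X=\{0,1\}^{\mathbb N}$ with $d(x,x')=\sup_ua_u|x_u-x'_u|$, let $U=\mathbb N=\{1,2,\dots\}$, and put
$$
k\big((x,u),(x',u')\big)=a_u^2\,x_ux'_u\,\mathbf 1_{\{u=u'\}} .
$$
For every $M$, with $W_{ij}=1/M$ and $N=1$, there is a problem satisfying Assumption 3.1 with
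$$
\bar V_1(\rho)-V_1(\rho)\ge a_{2^{M+2}}/3 .
$$

*Proof.* Identify $H$ with $\ell^2$, so that $k_{(x,u)}$ is $a_ux_u$ times the $u$-th unit vector. Let all initial bits be independent and fair. Put $q=2^{M+2}$, $G=0$ and
$$
\ell_i(z,h)=-a_q\max_{u\le q}h_u/a_u .
$$
This cost is $1$-Lipschitz in $h$ and nonpositive on all fields in $\mathcal E$.

In the mean field model, $h_u\le a_u/2$ for every $u$, so $\bar V_1(\rho)\ge-a_q/2$. With probability $1-(1-2^{-M})^q\ge1-\exp(-4)$, there is some $u\le q$ at which all $M$ agents have the bit one. A centralized controller assigns this input to everyone. Hence $V_1(\rho)\le-(1-\exp(-4))a_q$. ∎

The error can thus tend to zero arbitrarily slowly. Within this family, a bound $O(M^{-1/2})$ forces $a_u=O((\log u)^{-1/2})$. This is the classical criterion for boundedness of the Gaussian sequence with standard deviations $a_u$, that is, for (K2).

## IV. Application to Discrete-Time Systems

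We first describe closed-loop trajectories under arbitrary feedback. We then pass to a limit model that does not depend on $M$, treat interactions that are Lipschitz in the Wasserstein distance, and close with relaxed dynamic programming.

### A. Closed-loop trajectories

Let $\mathcal T(\rho)$ be the set of field sequences of mean field trajectories from $\rho$.

**Proposition 4.1.** Under the assumptions of Theorem 3.2, every policy satisfies
$$
\mathbb E\inf_{\underline e\in\mathcal T(\rho)}\sum_{n=0}^{N-1}|\hat e(n)-e(n)|_1\le NR .
$$
Conversely, for each $\underline e\in\mathcal T(\rho)$, the infimum of $\mathbb E\sum_n|\hat e(n)-e(n)|_1$ over decentralized policies is at most $2\Gamma N\eta$.

*Proof.* Take $\ell_i=0$. For the first claim, let $G$ be minus the distance to $\mathcal T(\rho)$ in the norm $\sum_n|\cdot|_1$. For the second, let $G$ be the distance to $\underline e$. In both cases $\bar V_N(\rho)=0$, and Theorem 3.2 applies. ∎

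A controller can use the noise to decide which mean field trajectory the fields follow. Up to the expected error $NR$, it cannot produce any other field sequence.

### B. Mean field limit of $V_N$

Suppose that all agents have the same $f_i$ and $\ell_i$, and that $G=0$. Let $v_N:\mathcal P(X)\to\mathbb R$ be the value function of the usual mean field control problem, which is $\bar V_N$ for $M=1$ and $W=1$. Let $W^0$ be the matrix with all entries $1/M$.

**Proposition 4.2.** Let Assumption 3.1 and (K1) hold. There is a constant $C=C(L,N,A_k)$ such that for every network,
$$
\sup_{x\in X^M}\big|V_N(\delta_x)-v_N(\hat\mu[x])\big|\le C\big(\|W-W^0\|_{\rm op}+M^{-1/2}\big),
$$
where $\|\cdot\|_{\rm op}$ is the spectral norm.

*Proof.* Consider two networks $W,W'$ and a mean field trajectory for $W'$. Freeze its fields and use a policy that generates it. Then $e(n)=W'b(n)$, and $c$ is the cost of this trajectory. Applying Lemma 3.4 for $W$, and then exchanging the two networks, gives
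$$
|\bar V_N^{W}(\rho)-\bar V_N^{W'}(\rho)|\le\Lambda N\sup_{b\in B^M}|(W-W')b|_1\le\Lambda N\|W-W'\|_{\rm op}.
$$

For $W^0$, all agents see the same field. Averaging a mean field trajectory over the agents therefore yields a trajectory of the problem defining $v_N$, with the same cost. Conversely, all agents can use the conditional input laws of any trajectory of that problem. Hence $\bar V_N^{W^0}(\delta_x)=v_N(\hat\mu[x])$.

Finally, $\eta\le2\eta_F\le2(\|W-W^0\|_{\rm op}+M^{-1/2})$, and the claim follows from Theorem 3.2. ∎

On the complete graph, the rate is thus $M^{-1/2}$ in every dimension, without semiconcavity and without nondegenerate noise.

### C. Wasserstein-Lipschitz interactions

KMEs are also useful for systems that are not formulated with a kernel. Let $X$ and $U$ be compact metric spaces, give $Z$ the sum metric, and let $d_{\rm KR}$ be the $1$-Wasserstein distance on $\mathcal P(Z)$. Let $W$ be doubly stochastic and $G=0$. Suppose that $f_i$ and $\ell_i$ depend on the local distribution $\sum_jW_{ij}\nu_j$ itself, and that Assumption 3.1 holds with $d_{\rm KR}$ in place of $\|\cdot\|_k$.

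**Proposition 4.3.** In this setting, $V_N$, $V_N^{\rm dec}$ and $\bar V_N$ differ by at most $\omega(\eta)$. The function $\omega$ depends only on $Z$, $L$ and $N$, and $\omega(t)\to0$ as $t\to0$.

*Proof.* Given $\epsilon>0$, choose a Lipschitz partition of unity $\chi_1,\dots,\chi_q$ on $Z$, with $\chi_a$ supported in the $\epsilon$-ball around a point $z^a$. For $\mu\in\mathcal P(Z)$, put
$$
\mu^\epsilon=\sum_a\Big(\int\chi_a\,d\mu\Big)\delta_{z^a},
$$
so that $d_{\rm KR}(\mu,\mu^\epsilon)\le\epsilon$. Modify the system by replacing $\mu$ with $\mu^\epsilon$ in $f_i$ and $\ell_i$.

Under a common policy, the expected mean distance between the states of the two systems satisfies $\Delta(n+1)\le L(2\Delta(n)+\epsilon)$. Their expected stage costs differ by at most $2\Delta(n)+\epsilon$. The same holds for the averaged systems. Each of the three optimal costs therefore changes by at most $\Gamma N\epsilon$.

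The modified system depends on $\mu$ only through its KME for the finite-rank kernel $\tau^2\sum_a\chi_a(z)\chi_a(z')$, which satisfies (2) for small $\tau>0$. This dependence is Lipschitz, with a constant determined by $Z$, $L$ and $\epsilon$. Extend it to $B$ by projecting onto the compact convex set $\Pi_k(\mathcal P(Z))$. After rescaling the costs, Theorem 3.2 shows that the three original values differ by at most $2\Gamma N\epsilon+C_\epsilon\eta$. Take the infimum over $\epsilon$. ∎

### D. Relaxed dynamic programming

Relaxed dynamic programming provides performance bounds for model predictive control [20]. In [1], the underlying inequality is carried from the finite systems to the limit. A controller designed on the mean field model requires the opposite direction.

We return to the setting of Section III, with $G=0$ and $\ell_i\ge0$. Let $\kappa:X^M\to\mathcal P(U)^M$ be measurable, and put $\nu^x=(\delta_{x_i}\otimes\kappa_i(x))_i$. In closed loop, the agents draw their inputs $u_i(n)$ independently from $\kappa_i(x(n))$.

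**Theorem 4.4.** Let the assumptions of Theorem 3.2 hold. Suppose that for some $\alpha\in(0,1]$ and all $x\in X^M$,
$$
\bar V_N(\delta_x)\ge\bar V_N(F(\nu^x))+\alpha\,\ell(\nu^x). \tag{13}
$$
Then for every initial state $x(0)\in X^M$ and every $T\ge1$, the closed loop of (4) satisfies
$$
\frac\alpha T\sum_{n=0}^{T-1}\mathbb E\,\ell(\delta_{z(n)})\le\frac{\bar V_N(\delta_{x(0)})}T+R+(1+3\Gamma^2L)\,\eta .
$$

*Proof.* Formula (9) implies
$$
\bar V_N(\rho)-\bar V_N(\rho')\le\sup_{\theta\in\Theta}\langle\varphi_0^\theta,\rho-\rho'\rangle .
$$
By Lemma 3.5.1), the map $x\mapsto\bar V_N(\delta_x)$ is therefore $K$-Lipschitz for the distance $\frac1M\sum_id(x_i,x_i')$. By Lemma 3.7, we also have $\mathbb E\,\bar V_N(\delta_y)\le\bar V_N(\rho)+R$ whenever $y\sim\rho$.

Condition on the current state $x$, so that $z\sim\nu^x$. Let $x^+$ be the next state and put $y_i=f_i(z_i,e[\nu^x]_i,w_i)$. Then $y\sim F(\nu^x)$. By (3) and Assumption 3.1,
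$$
\frac1M\sum_i\mathbb E\,d(x_i^+,y_i)\le L\eta,\qquad \mathbb E\,\ell(\delta_z)\le\ell(\nu^x)+\eta .
$$
Together with (13), these estimates give
$$
\mathbb E\,\bar V_N(\delta_{x^+})+\alpha\,\mathbb E\,\ell(\delta_z)\le\bar V_N(\delta_x)+R+(1+KL)\eta .
$$
Sum along the closed loop and use $\bar V_N\ge0$. ∎

The error per step does not depend on $T$, and $\kappa$ may be discontinuous.

## V. Conclusion

For Lipschitz systems whose agents interact through a kernel satisfying (K1), the worst-case error of the mean field model on a fixed horizon has order $\eta$. On networks with zero diagonal, the same number gives the worst-case benefit of centralized information. The upper bound rests on the minimax formula (9), which reduces all policies to one class of single-agent value functions, and on the Hilbert space structure of KMEs, which bounds the width of this class.

Several questions remain. We do not know whether the logarithm under (K2) is necessary, and our constants grow exponentially in $N$ when $L>1/2$. Common noise and continuous time are not covered.

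## References

[1] C. Fiedler, M. Herty, and S. Trimpe, "Mean field limits for discrete-time dynamical systems via kernel mean embeddings," *IEEE Control Systems Letters*, 2023.

[2] N. Gast and B. Gaujal, "A mean field approach for optimization in discrete time," *Discrete Event Dynamic Systems*, 2011.

[3] M. Motte and H. Pham, "Quantitative propagation of chaos for mean field Markov decision process with common noise," *Electronic Journal of Probability*, 2023.

[4] S. Mekkaoui and H. Pham, "Non-exchangeable mean field Markov decision processes with common noise: from Bellman equation to quantitative propagation of chaos," arXiv:2603.00009, 2026.

[5] S. Daudin, F. Delarue, and J. Jackson, "On the optimal rate for the convergence problem in mean field control," *Journal of Functional Analysis*, 2024.

[6] P.-E. Jabin, D. Poyato, and J. Soler, "Mean-field limit of non-exchangeable systems," *Communications on Pure and Applied Mathematics*, 2025.

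[7] A. Sridhar and S. Kar, "Mean-field approximations for stochastic population processes with heterogeneous interactions," *SIAM Journal on Control and Optimization*, 2023.

[8] J. Jackson and D. Lacker, "Approximately optimal distributed stochastic controls beyond the mean field setting," arXiv:2301.02901, 2023.

[9] P. Whittle, "Restless bandits: Activity allocation in a changing world," *Journal of Applied Probability*, 1988.

[10] L. C. G. Rogers, "Pathwise stochastic optimal control," *SIAM Journal on Control and Optimization*, 2007.

[11] D. B. Brown, J. E. Smith, and P. Sun, "Information relaxations and duality in stochastic dynamic programs," *Operations Research*, 2010.

[12] O. Reingold, L. Trevisan, M. Tulsiani, and S. Vadhan, "Dense subsets of pseudorandom sets," in *Proc. FOCS*, 2008.

[13] R. Eldan, "Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations," *Geometric and Functional Analysis*, 2018.

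[14] A. Maurer, "A vector-contraction inequality for Rademacher complexities," in *Proc. Algorithmic Learning Theory*, 2016.

[15] I. Steinwart and A. Christmann, *Support Vector Machines*. Springer, 2008.

[16] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[17] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[18] M. Sion, "On general minimax theorems," *Pacific Journal of Mathematics*, 1958.

[19] S. J. Szarek, "On the best constants in the Khinchin inequality," *Studia Mathematica*, 1976.

[20] L. Grüne and J. Pannek, *Nonlinear Model Predictive Control*, 2nd ed. Springer, 2017.
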